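# Maximizing Any Monotone Utility of Independent Weights over the Vertices of a 0-1 Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a 0-1 polytope over which linear functions can be maximized, independent nonnegative random weights with explicit finite distributions, and a nonnegative nondecreasing utility function, we seek a vertex whose total weight has the largest expected utility. Neither concavity nor a growth condition is assumed. We show that a constant approximation ratio is attainable in polynomial time if the weight of the returned vertex is scaled by any fixed factor $\gamma>\gamma^*=2.691\ldots$, and that attaining any constant ratio is NP-hard for $\gamma<\gamma^*$. For $\gamma=7$ the ratio is $1/2-\epsilon$ for each fixed $\epsilon>0$, and concave utilities reach this ratio without scaling. Exceeding $1/2$ is NP-hard for every $\gamma$. We also give a $1/7$-approximation for maximizing value-at-risk at any confidence level, without relaxing the level. This ratio improves to $1/3-\epsilon$ at levels close to one, whereas exceeding $1/\gamma^*$ is NP-hard at every level. The hardness results concern the class of all 0-1 polytopes with polynomial-time linear optimization.

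**Keywords:** expected utility, value-at-risk, PERT, stochastic combinatorial optimization, approximation algorithms.

## 1. Introduction

Let $X$ be a polytope with vertex set $V_X\subseteq\{0,1\}^n$, and let $Y_1,\dots,Y_n$ be independent nonnegative random weights. Writing $S_x=\sum_i x_iY_i$, we study the problems

$$\mathrm{OPT}=\max_{x\in V_X}\ \mathbf E\,u(S_x) \tag{1}$$

and

$$\max_{x\in V_X}\ \mathrm{VaR}_\alpha(S_x),\qquad \mathrm{VaR}_\alpha(S)=\sup\{\ell:\Pr(S\le \ell)\le\alpha\}. \tag{2}$$

Here $u:\mathbb R_+\to\mathbb R_+$ is nondecreasing and $\alpha\in(0,1)$ is rational. Each $Y_i$ is given by a finite list of rational values and probabilities. The function $u$ is given by an oracle that returns exact rational values, with a known polynomial bound on their length. The polytope is accessed only through an oracle that returns a vertex maximizing a given linear function.

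Atamtürk and Gómez (2017) showed that the structure of a probabilistic objective can replace assumptions on the polytope. They approximate $\max_{x\in V_X}c'x+g(d'x)$, for monotone concave $g$ and nonnegative terms, within $1/2$ over any polytope. For the square root, which models the value-at-risk of Gaussian weights, their ratio is $4/5$. Their method needs the objective to depend on only two linear functions of $x$. We ask how much a linear oracle can achieve when the distributions and the utility are arbitrary, so that no such description exists.

A vertex $x$ is a *$(\gamma,\rho)$-approximation* for (1) if $\mathbf E\,u(\gamma S_x)\ge\rho\cdot\mathrm{OPT}$. The answer involves Sylvester's sequence $a_1=2$, $a_{j+1}=a_j(a_j-1)+1$, through

$$h=\sum_{j\ge1}\frac1{a_j-1}=1+\frac12+\frac16+\frac1{42}+\cdots,\qquad \gamma^*=1+h=2.691\ldots$$

| Objective | In polynomial time | NP-hard (Proposition 1) |
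|---|---|---|
| Any $u$, least scaling | $(\gamma,\rho_\gamma)$ with $\rho_\gamma>0$, for fixed $\gamma>\gamma^*$ (Proposition 5) | $(\gamma,\rho)$ for $\gamma<\gamma^*$ and any $\rho>0$ |
| Any $u$, best ratio | $(7,\frac12-\epsilon)$ for fixed $\epsilon$ (Proposition 4) | $(\gamma,\frac12+\epsilon)$ for any $\gamma$ |
| Concave $u$ | $(1,\frac12-\epsilon)$ (Proposition 2) | $(\gamma,\frac12+\epsilon)$ for any $\gamma$ |
| Value-at-risk | $\frac17$; $\frac13-\epsilon$ for $\alpha$ near 1 (Proposition 3) | $1/\gamma^*+\epsilon$ for any $\alpha$ |

Thus $\gamma^*$ is the exact threshold for constant-factor approximation of (1), and $1/2$ is the best ratio that any scaling can buy. For 0-1 polytopes with nonnegative data and nondecreasing $g$, Proposition 2 contains the ratio $1/2$ of Atamtürk and Gómez, up to $\epsilon$, as the case of deterministic weights. Unlike theirs, our results do not cover polytopes with fractional vertices.

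**Connections to stochastic optimization.** For concave $u$ the objective of (1) is submodular, so constant ratios are known for matroids (Calinescu et al. 2011). Submodularity does not suffice in general. With a linear oracle alone, general submodular maximization admits only ratios of order about $n^{-1/2}$ (Bruggmann and Zenklusen 2019). Chekuri et al. (2026) obtain a logarithmic factor for common bases of two matroids.

Much better guarantees are available if a vertex of *exactly* a prescribed weight can be found in pseudopolynomial time. Under this assumption there are approximation schemes for concave utilities (Bhalgat and Khanna 2014, Li and Deshpande 2019), and additive schemes for bounded regular utilities (Li and Yuan 2013). Li and Deshpande also treat increasing utilities whose derivative lies between two positive constants, and they ask about removing this restriction. We drop both assumptions, at the price of constant factors that are unavoidable in our setting. The closest result with a linear oracle is that of Liu (2026), who obtains a constant ratio for the expected sum of the $k$ largest weights. To our knowledge, no constant guarantee was known for (1) or (2) in the present generality.

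**Connections to probability.** Estimates of sums of independent variables up to constant factors have a long history: see Klass (1981) for expectations, Latała (1997) for moments, and Hitczenko and Montgomery-Smith (2001) and Klass and Nowicki (2010) for quantiles. Kleinberg et al. (2000) and Molinaro (2019) use such estimates in optimization. From this literature we take the separation of large values from truncated ones, and the use of moment generating functions. We also use the first-passage argument of Hoffmann-Jørgensen (1974) and the threshold argument of Samuel-Cahn (1984). The constant $h$ is familiar from bin packing (Lee and Lee 1985). The new ingredients are bounds that are affine in $x$ and lose nothing in probability, and the analysis that identifies $\gamma^*$.

Section 2 describes applications, and Section 3 proves the hardness results. Section 4 presents and analyzes the algorithms. Section 5 deals with numerical precision, and Section 6 concludes.

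## 2. Applications

**2.1. PERT and VaR-critical paths.** The value-at-risk of any path in a project network is a lower bound on that of the project. Atamtürk and Gómez propose to compute the path giving the best such bound, under Gaussian durations. Problem (2) over the path polytope allows skewed durations and rare long delays. Our guarantee holds at the stated confidence level, however close to one.

**2.2. Reliability.** Let $Y_i$ be the random capacity of component $i$, and let $u(s)=\min\{s,d\}$. Then (1) maximizes the expected part of a demand $d$ that is served. The feasible sets may, for example, be the sets closed under precedence constraints. Linear optimization is then a minimum cut problem, while the exact-weight problem is strongly NP-hard (see Johnson and Niemi 1983).

**2.3. Targets and nonconcave utilities.** Step functions model targets, and S-shaped functions model risk seeking below a reference point. Both are covered by (1). If $u(7s)\le\Delta u(s)$ for all $s$, Proposition 4 gives the ratio $(1/2-\epsilon)/\Delta$ with no scaling.

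## 3. Complexity

We construct polytopes in which an average of easy vertices conceals a hard one. Bruggmann and Zenklusen (2019) conceal a feasible set from a linear oracle in a similar spirit. The use of list decoding to obtain computational hardness follows Dobzinski and Vondrák (2012).

Throughout, we identify a vertex with its support. We use the following identities, which hold by induction:

$$a_{j+1}-1=a_1\cdots a_j,\qquad \sum_{i<j}\frac1{a_i}=1-\frac1{a_j-1},\qquad h-1=\sum_{j\ge1}\frac1{a_j(a_j-1)}. \tag{3}$$

### 3.1. Hidden vertices

Fix positive rationals $\lambda_0,\dots,\lambda_m$ with sum one. Let $\Phi$ be a Boolean formula in $\nu$ variables, and let $q\ge\nu^2$ be a prime larger than a suitable constant. Such a prime can be chosen of size $O(\nu^2)$.

The items are the points of $\mathbb F_q^2$. Partition $\mathbb F_q$ into sets $C_j$ whose sizes are within one of $\lambda_jq$. The items of *type* $j$ are $N_j=C_j\times\mathbb F_q$. Put $r=\lceil\sqrt{2(m+1)q\nu}\,\rceil$, so that $r/q\to0$ as $q\to\infty$.

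- A set $P$ is *plain of type $j$* if $|P|\le q+r$ and $|P\setminus N_j|\le r$.
- A set is *hidden* if it is the graph of a polynomial of degree less than $\nu$ whose coefficient vector lies in $\{0,1\}^\nu$ and satisfies $\Phi$.

The vertices of $X_\Phi$ are the plain sets and the subsets of hidden sets.

**Lemma 1.** *Linear functions can be maximized over $X_\Phi$ in polynomial time.*

*Proof.* The family is closed under subsets, so we may assume that the weights $w$ are nonnegative. The plain sets of one type form a matroid, so a best plain set can be found greedily.

Let $T_j$ consist of the $2q$ heaviest items of type $j$, and let $T=\bigcup_jT_j$. Choose $j$ so that $\omega=\min_{i\in T_j}w_i$ is largest. Every item outside $T$ has weight at most $\omega$. Suppose that a hidden set $G$ has $|G\cap T|\le r$. Then $G\cap T$, together with $q$ items of $T_j\setminus G$, is a plain set of weight at least $w(G)$.

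It remains to examine the hidden sets with $|G\cap T|>r\ge\sqrt{\nu|T|}$. Guruswami and Sudan (1999) list, in time polynomial in $|T|$ and $q$, all polynomials of degree at most $\nu$ that pass through more than $\sqrt{\nu|T|}$ points of a set $T\subseteq\mathbb F_q^2$. We check each listed polynomial against $\Phi$. ∎

### 3.2. Inapproximability

**Proposition 1.** *Each of the following tasks is NP-hard on a class of 0-1 polytopes with polynomial-time linear optimization.*

(a) *For fixed $\gamma\ge1$ and $\epsilon>0$, finding a $(\gamma,\frac12+\epsilon)$-approximation for (1), even with concave $u$.*

(b) *For fixed $1\le\gamma<\gamma^*$ and $\rho>0$, finding a $(\gamma,\rho)$-approximation for (1).*

(c) *For fixed $\alpha\in(0,1)$ and $\epsilon>0$, approximating (2) within $1/\gamma^*+\epsilon$.*

*Proof.* In each case we arrange that no plain set meets the guarantee if a hidden set exists. Then $\Phi$ is satisfiable exactly when the returned set is not plain.

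We use two kinds of types. In a *jump type* $(y,\mu)$, an item has weight $y$ with probability $\mu/q$, and zero otherwise. In the *drift type*, it has weight $1/q$.

The weight of a plain set of type $j$ is stochastically dominated by the weight of $q+r$ items of type $j$ and $r$ items of every other type. As $q\to\infty$, this sum converges in distribution to $y_j\,\mathrm{Poi}(\mu_j)$ for a jump type, and to 1 for the drift type. The weight of a hidden set converges to a sum of independent terms: $y_j\,\mathrm{Poi}(\lambda_j\mu_j)$ for each jump type, and $\lambda_j$ for the drift type. These limits do not depend on $\Phi$.

(a) For a large perfect square $M$, let $u(s)=\min\{s,1\}+\min\{s/M^2,M\}$. Use the jump types $(1,M)$ and $(M^3,1/M)$, with $\lambda_0=M^{-1/2}$ for the first. The function $u$ is bounded and continuous, so we may pass to the limits. Both plain limits have $\mathbf E\,u(\gamma S)\le1+\gamma/M$. The hidden limit has

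$$\mathbf E\,u(S)\ge1-e^{-\sqrt M}+M\big(1-e^{-(1-\lambda_0)/M}\big),$$

which tends to 2 as $M\to\infty$.

(b) Let type 0 be the drift type, with $\lambda_0=1-\delta$. Put $\Pi=a_1\cdots a_m$. For $j=1,\dots,m$ and a small rational $z>0$, use the jump types

$$y_j=\frac1{a_j-1},\qquad \mu_j=z^{\Pi/a_j},\qquad \lambda_j=\frac\delta m.$$

A plain limit exceeds 1 only if it contains $a_j$ jumps, which has probability at most $\mu_j^{a_j}=z^\Pi$. The hidden limit exceeds $\sigma=1-2\delta+\sum_{j\le m}y_j$ whenever one jump of each type occurs. By (3), this has probability at least $\prod_j(\lambda_j\mu_j/2)=(\delta/2m)^mz^{\Pi-1}$. Hence, for large $q$,

$$\Pr(S_{\rm plain}>1+\delta)<2z^\Pi,\qquad \Pr(S_{\rm hidden}>\sigma)\ge\tfrac12(\delta/2m)^mz^{\Pi-1}. \tag{4}$$

As $m\to\infty$ and $\delta\to0$, the quotient $\sigma/(1+\delta)$ tends to $\gamma^*$. Choose $m$ and $\delta$ so that it exceeds $\gamma$, and take $u(s)=\mathbf 1\{s>\sigma\}$. The ratio of the two bounds in (4) tends to zero with $z$, which proves (b).

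(c) Take $z$ so small that $2z^\Pi<1-\alpha$ and the second bound in (4) exceeds the first. Add one item that may be included in every set. Its weight is 0 with probability $\alpha/(1-2z^\Pi)$, and 3 otherwise. By (4), every plain set now has value-at-risk at most $1+\delta$, with or without this item. A hidden set together with this item has value-at-risk at least $\sigma$. ∎

## 4. Approximation analysis

After rescaling the weights and the argument of $u$, we assume that the $Y_i$ are integer valued. Let $\bar s=\sum_i\max Y_i$, which we may assume positive. In this section real numbers are handled exactly; Section 5 shows that polynomial precision suffices.

A *$(\rho,\kappa)$-test*, with $\kappa\ge1$, takes a level $v>0$. It either returns a vertex with $\mathbf E\,u(\gamma S_x)\ge\rho v$ or correctly reports that $\mathrm{OPT}\le\kappa v$. If $u(0)\ge v$, any vertex can be returned, so our tests assume $u(0)<v$.

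The value OPT is zero or lies in $[2^{-P},2^P]$ for a polynomially bounded $P$. Run the test at $v=2^P(1+\epsilon)^{-j}$, $j=0,1,\dots$, until it returns a vertex or shows that $\mathrm{OPT}=0$. This gives the ratio $\rho/(\kappa(1+\epsilon))$ after polynomially many tests.

### 4.1. Concave utility

Let $u$ be concave and $v\ge u(0)$. If $v\ge u(\bar s)$, put $w=0$. Otherwise let $\tau$ maximize $(u(s)-v)/s$ over $s\in\{1,\dots,\bar s\}$, and put

$$g(y)=\frac{u(\max\{y,\tau\})-v}{\max\{y,\tau\}},\qquad w_i=\mathbf E\,[Y_i\,g(Y_i)].$$

The increment of $(u(s)-v)/s$ has the sign of $s(u(s+1)-u(s))-u(s)+v$, which is nonincreasing in $s$. Hence $\tau$ can be found by bisection, and $g$ is positive and nonincreasing on $\{0,\dots,\bar s\}$.

**Lemma 2.** *For every $x\in\{0,1\}^n$, $\ \min\{v,w'x\}\le\mathbf E\,u(S_x)\le v+w'x$.*

*Proof.* The case $v\ge u(\bar s)$ is trivial. Otherwise write $S=S_x$. By the choice of $\tau$,

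$$u(S)-v\le S\,g(S)\le\sum_{i\in x}Y_i\,g(Y_i),$$

which gives the upper bound.

For the lower bound, we have $u(s)\ge v\min\{s/\tau,1\}+s\,g(s)$. This is an identity for $s\ge\tau$, and it follows from concavity and $u(0)\ge0$ for $s<\tau$. Since $u$ is nondecreasing,

$$g(y+z)\ge g(y)\frac{\tau}{\tau+z}\ge g(y)(1-z/\tau)^+.$$

Put $q=\mathbf E(1-S/\tau)^+$. By independence,

$$\mathbf E[S\,g(S)]\ge\sum_{i\in x}w_i\,\mathbf E\big(1-(S-Y_i)/\tau\big)^+\ge q\,w'x.$$

Therefore $\mathbf E\,u(S)\ge(1-q)v+q\,w'x$. ∎

**Proposition 2.** *Let $u$ be concave and $c\ge0$. Given a $\beta$-approximate oracle for nonnegative linear objectives, $\max_{x\in V_X}c'x+\mathbf E\,u(S_x)$ can be approximated within $\beta/(1+\beta)-\epsilon$, in time polynomial in the input and $1/\epsilon$. With an exact oracle the ratio is $1/2-\epsilon$.*

*Proof.* At level $v$, call the oracle with $c+w$. If it returns $x$ with $(c+w)'x\ge v$, then $x$ has value at least $v$ by Lemma 2. Otherwise Lemma 2 bounds the optimum by $v+v/\beta$. This is a $(1,1+1/\beta)$-test for the present objective. ∎

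### 4.2. Affine bounds on tail probabilities

**Lemma 3.** *Let $W$ be a sum of independent nonnegative variables, the first at most 1 and the others at most $\delta$. If $\theta>0$ and $\mathbf Ee^{\theta W}\ge2e^\theta$, then $\Pr(W>1)\ge\frac12e^{-\theta(1+\delta)}$.*

*Proof.* Let $M=\mathbf Ee^{\theta W}$. The first partial sum that exceeds 1 is at most $1+\delta$. The remaining terms are independent of the past, and their moment generating function is at most $M$. Hence

$$M\le e^\theta+\Pr(W>1)\,e^{\theta(1+\delta)}M.$$

The claim follows from $e^\theta\le M/2$. ∎

Let $Z$ be a sum of independent variables $Z_i\in[0,1]$, and let $H(s)=-\ln\Pr(Z\le s)$. Define $\ell_0=0$ and, for integers $k\ge1$,

$$\ell_k=\frac{\log_2\mathbf E\,2^{kZ}-k-1}{(2k+1)\,2^{2k+1}},\qquad \ell_{-k}=-\ln\mathbf E\,e^{-kZ/4}-\frac k4.$$

For an integer $K\ge8$, put $\Lambda=2^{-K}+\max_{|k|\le K}\ell_k$.

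**Lemma 4.**

(a) *$\ell_k\le H(1)$ for every integer $k$.*

(b) *For each $\gamma>3$ there is a constant $c_\gamma$ such that $\Pr(Z>\gamma)\le c_\gamma\Lambda^{(\gamma+1)/4}$.*

(c) *$\Lambda\ge\min\{H(7),K/8\}$.*

*Proof.* (a) For negative indices this is Markov's inequality. For $k\ge1$, give $Z_i$ the size $\log_2\mathbf E2^{kZ_i}\in[0,k]$. Group the variables greedily, closing a block as soon as its size reaches $k+1$. Each block has size less than $2k+1$, and less than $k+1$ is left over. So there are at least $(\log_2\mathbf E2^{kZ}-k-1)/(2k+1)$ blocks.

By Lemma 3 with $\delta=1$, the sum in each block exceeds 1 with probability at least $2^{-2k-1}$. The blocks are independent, so each contributes at least $2^{-2k-1}$ to $H(1)$.

(b) Let $j$ be the least index in $\{1,\dots,K\}$ with $\log_2\mathbf E2^{jZ}\ge j+2$. The definition of $\ell_j$, and Markov's inequality at $j-1$, give

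$$\Lambda\ge\frac1{(2j+1)2^{2j+1}},\qquad \Pr(Z>\gamma)\le2^{\,j+1-(j-1)\gamma}. \tag{5}$$

Hence $\Pr(Z>\gamma)/\Lambda^{(\gamma+1)/4}$ is at most a constant times $(2j+1)^{(\gamma+1)/4}2^{-(\gamma-3)j/2}$, which is bounded in $j$. If there is no such $j$, then

$$\Pr(Z>\gamma)\le2^{2-(\gamma-1)K}, \tag{6}$$

and the claim follows from $\Lambda\ge2^{-K}$.

(c) For any sum $Z$ of independent $[0,1]$ variables, $\mathbf E4^Z\le e^{3\mathbf EZ}$. Thus

$$\mathbf EZ\le\tfrac32\quad\Longrightarrow\quad \mathbf E\,4^{Z-7}\le e^{9/2}4^{-7}<\tfrac1{180}. \tag{7}$$

Suppose first that $\mathbf EZ\le3/2$, and let $\pi=\Pr(Z>7)$. By (7), $\pi<1/180$, so $H(7)\le\frac{180}{179}\pi$. Take $j$ as in (b).

- If $j\le2$, then $\Lambda\ge1/160>H(7)$.
- If $j\ge3$, then (5) gives $\Lambda\ge\pi\,2^{4j-9}/(2j+1)\ge\frac87\pi\ge H(7)$.
- If $j$ does not exist, then (6) gives $H(7)\le2^{3-6K}\le\Lambda$.

Now suppose that $\mathbf EZ>3/2$. Let $\mathbf E_\theta$ denote expectation under the density proportional to $e^{-\theta Z}$. The $Z_i$ remain independent under this measure. The mean $m(\theta)=\mathbf E_\theta Z$ satisfies

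$$0\ge m'(\theta)=-\mathrm{Var}_\theta Z\ge-m(\theta),\qquad -\ln\mathbf Ee^{-\theta Z}=\int_0^\theta m.$$

If $m(K/4)>3/2$, then $\ell_{-K}\ge K/8$. Otherwise let $k\ge1$ be least with $m(k/4)\le3/2$, and put $\theta=k/4$. Then $m(\theta)\ge\frac32e^{-1/4}>1.16$. For $Z>7$ we have $1+\theta(Z-1)\le\theta(Z+3)\le10\theta\,4^{Z-7}$. Using $e^z\ge1+z$, and (7) under $\mathbf E_\theta$, we obtain

$$e^{\ell_{-k}}\Pr(Z\le7)=\mathbf E_\theta\big[e^{\theta(Z-1)};\,Z\le7\big]\ge1+\theta\Big(m(\theta)-1-\frac{10}{180}\Big)\ge1.$$

Therefore $\ell_{-k}\ge H(7)$. ∎

We now return to the weights $Y_i$. Fix $t\ge0$, and let $H_x(t)=-\ln\Pr(S_x\le t)$. One oracle call decides whether some vertex contains an item with $\Pr(Y_i\le t)=0$. Such a vertex exceeds $t$ surely, and the procedures in Sections 4.3 and 4.4 can return it at once. We therefore assume that there are no such items.

Let $Z_i$ have the law of $Y_i/t$ conditioned on $Y_i\le t$, with $Z_i=0$ if $t=0$. Write $\ell_k(x)$ for the quantity $\ell_k$ of the sum $Z_x=\sum_ix_iZ_i$, and set

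$$A_t(x)=-\sum_ix_i\ln\Pr(Y_i\le t),\qquad L_{t,k}(x)=A_t(x)+\ell_k(x).$$

By independence, each $L_{t,k}$ is an affine function of $x\in\{0,1\}^n$.

**Corollary 1.** *For every $x$ and $k$, $L_{t,k}(x)\le H_x(t)$. Moreover,*

$$2^{-K}+\max_{|k|\le K}L_{t,k}(x)\ge\min\{H_x(7t),K/8\}.$$

*For each $\gamma>3$ there is a constant $h_\gamma>0$ such that the left side is also at least $\min\{H_x(\gamma t),h_\gamma\}$.*

*Proof.* We have $\Pr(S_x\le\gamma t)\ge e^{-A_t(x)}\Pr(Z_x\le\gamma)$, with equality for $\gamma=1$. The first two claims follow from Lemma 4(a) and (c).

For the last claim, choose $h_\gamma\le1$ with $c_\gamma h_\gamma^{(\gamma-3)/4}\le1/2$. If $\Lambda\le h_\gamma$, then Lemma 4(b) gives $\Pr(Z_x>\gamma)\le\Lambda/2\le1-e^{-\Lambda}$, that is, $H(\gamma)\le\Lambda$. ∎

### 4.3. Value-at-risk

**Proposition 3.** *There are polynomial-time algorithms for the following tasks.*

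(a) *Given $t\ge0$, find a vertex $x$ with $\Pr(S_x>t)\ge\max_{y\in V_X}\Pr(S_y>7t)$.*

(b) *Given $\alpha\in(0,1)$, approximate (2) within $1/7$. For each $\gamma>3$, the ratio is at least $1/\gamma$ whenever $\alpha\ge e^{-h_\gamma}$.*

*Proof.* Let $D$ be a common denominator of $\alpha$ and of all probabilities $\Pr(S_x\le s)$. A product of input denominators will do. Take $K=\lceil8\ln D\rceil+8$, so that $2^{-K}\le1/(4D)$. If $p\in[0,1]$ is a multiple of $1/D$, then

$$H_x(t)>\min\{-\ln p,\,K/8\}-\frac1{2D}\quad\Longrightarrow\quad\Pr(S_x\le t)\le p. \tag{8}$$

Indeed, otherwise $\Pr(S_x\le t)\ge p+1/D$, and then $H_x(t)\le\min\{-\ln p-1/(2D),\ \ln D\}$.

Maximize each of the $2K+1$ functions $L_{t,k}$ with the oracle. Let $\hat H$ be the largest value, attained at $x$. Corollary 1 and (8), with $p=\min_y\Pr(S_y\le7t)$, prove (a).

For (b), *accept* $t$ if $\hat H\ge-\ln\alpha-3/(8D)$. If $t$ is accepted, then $\Pr(S_x\le t)\le\alpha$ by (8). If $t$ is rejected, then by Corollary 1 every vertex $y$ has $\Pr(S_y\le\gamma t)>\alpha$. Here $\gamma=7$, or $\gamma$ is any number above 3 with $\alpha\ge e^{-h_\gamma}$.

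The value $\bar s$ is rejected, and we regard $-1$ as accepted with any vertex. Bisection finds an integer $t$ such that $t-1$ is accepted and $t$ is rejected. The vertex found for $t-1$ has value-at-risk at least $t$, while the optimum is at most $\gamma t$. ∎

### 4.4. Monotone utility: the best ratio

**Proposition 4.** *For each fixed $\epsilon>0$, a $(7,\frac12-\epsilon)$-approximation for (1) can be found in polynomial time, for every nondecreasing $u\ge0$.*

*Proof.* Let $\epsilon\le1/2$ be rational and $b=1+\epsilon$. We give a $(1/b,\,2+3\epsilon)$-test. It yields the ratio $1/((2+3\epsilon)b^2)\ge\frac12-2\epsilon$, which suffices.

*The test.* If $u(\bar s)\le v$, then $\mathrm{OPT}\le v$. Otherwise let $J$ be the largest integer with $vb^J<u(\bar s)$. For $j=0,\dots,J$, find by bisection the largest integer $r_j$ with $u(r_j)\le vb^j$, and put $t_j=r_j/7$. Define $\psi(s)=\sum_j\epsilon b^j\,\mathbf 1\{s>r_j\}$. Summing the geometric series shows that, for integers $s\ge0$,

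$$\frac{b\,u(s)}v\ge\mathbf 1\{s>r_0\}+\psi(s),\qquad\text{and}\qquad \frac{u(s)}v\le1+\psi(s)\ \text{ if }s\le\bar s.\tag{9}$$

Choose $K\ge8$ with $2^{-K}b^{J+1}\le\epsilon$, and a constant $N\ge1$ with $8c_7\epsilon^{-2}b^{-N}\le\epsilon$. For each vector $k\in\{-K,\dots,K\}^{J+1}$ with at most $N$ nonzero entries, maximize the affine function

$$F_k(x)=\sum_j\epsilon b^jL_{t_j,k_j}(x).$$

There are polynomially many such vectors. Return a maximizer if some maximum is at least $1+\epsilon/2$.

*A returned vertex is good.* Suppose that $F_k(x)\ge1$. Write $H_j=H_x(t_j)$ and $q=e^{-H_0}$. If $q=0$, then $u(7S_x)>v$ surely. Otherwise, since $H_j\le H_0$,

$$\Pr(7S_x>r_j)=1-e^{-H_j}\ge H_je^{-H_j}\ge qH_j.$$

By (9) and Corollary 1, $\ \frac bv\,\mathbf E\,u(7S_x)\ge1-q+qF_k(x)\ge1$.

*A vertex is returned if $\mathrm{OPT}>(2+3\epsilon)v$.* Let $y$ be optimal. At threshold $t_j$, let $\pi_j=\Pr(Z_y>7)$, and let $\Lambda_j$ be the quantity $\Lambda$ of $Z_y$. Since $\Pr(S_y>r_j)\le A_{t_j}(y)+\pi_j$, inequality (9) gives

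$$\sum_j\epsilon b^j\big(A_{t_j}(y)+\pi_j\big)\ge1+3\epsilon.\tag{10}$$

By Lemma 4, $\pi_j\le\Lambda_j$ and $\pi_j\le c_7\Lambda_j^2$.

If $\epsilon b^j\Lambda_j\ge2$ for some $j$, choose the best $k_j$ for this index and zero elsewhere. Then $F_k(y)\ge2-\epsilon\ge1+\epsilon$. Otherwise

$$\sum_{j\ge N}\epsilon b^j\pi_j\le\frac{4c_7}{\epsilon}\sum_{j\ge N}b^{-j}\le\epsilon.$$

Choose the best $k_j$ for $j<N$, and zero elsewhere. Relative to (10) we lose at most $\epsilon$ from the indices $j\ge N$, and at most $\epsilon$ from the terms $2^{-K}$. Again $F_k(y)\ge1+\epsilon$. ∎

### 4.5. Monotone utility: the least scaling

The next lemma is the classical bound behind harmonic bin packing (Lee and Lee 1985). We include a proof.

**Lemma 5.** *If positive integers $k_1,\dots,k_l$ satisfy $\chi=\sum_i1/(k_i+1)<1$, then $\sum_i1/k_i\le\chi+h-1$.*

*Proof.* Sort the numbers $d_i=k_i+1$ increasingly. We must show that $\sum_i1/(d_i(d_i-1))\le h-1$. If $d_i=a_i$ for all $i$, this follows from (3).

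Otherwise let $r$ be the first index with $d_r\ne a_r$. By (3), $\sum_{i\ge r}1/d_i<1/(a_r-1)$. Hence $d_r\ge a_r$, and so $d_i\ge a_r+1$ for all $i\ge r$. These terms therefore contribute less than $1/(a_r(a_r-1))$, and (3) applies again. ∎

**Lemma 6.** *For each $\gamma>\gamma^*$ there are constants $C,\eta>0$ and a polynomial-time algorithm with the following property. Given $t>0$ and $p\in(0,1)$, it either returns a vertex with $\Pr(S_x>t)\ge p/C$, or correctly reports that every vertex $y$ satisfies*

$$\Pr\Big(S_y>\gamma t,\ \max_{i\in y}Y_i\le t\Big)\le Cp\,\big(p^\eta+\Pr(S_y>t/4)\big).\tag{11}$$

*Proof.* Replace $Y_i$ by $\min\{Y_i/t,1\}$. It then suffices to treat weights in $[0,1]$ and $t=1$. We may assume $p\le1/4$, since otherwise (11) is trivial for large $C$.

Fix an integer $m\ge1$ with $\delta=1/(m+1)<\gamma-\gamma^*$, and define $\eta>0$ by $1+\eta=(\gamma-h)/(1+\delta)$. Implied constants below depend only on $\gamma$. For $k=1,\dots,m$, put

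$$q_{ik}=\Pr\Big(Y_i>\frac1{k+1}\Big),\qquad p_k=p^{1/(k+1)}.$$

*Step 1.* For each $k$, maximize $\sum_ix_i\min\{q_{ik},p_k\}$. Suppose that the maximum is at least $2(k+1)p_k$. Then the maximizer $x$ contains $k+1$ disjoint blocks, each with $\sum q_{ik}\ge p_k$. Each block contains a weight above $1/(k+1)$ with probability at least $1-e^{-p_k}\ge p_k/2$. Hence $\Pr(S_x>1)\ge2^{-(k+1)}p$, and we return $x$.

*Step 2.* Consider each set $B$ of at most $4m^2$ items that is contained in a vertex. If $\Pr(S_B>1)\ge p$, return such a vertex. Otherwise define $\theta>0$ by $e^{\theta(1+\delta)}=1/(2p)$, and put

$$W_x=\min\{S_B,1\}+\sum_{i\in x\setminus B}\min\{Y_i,\delta\}.$$

The function $\ln\mathbf Ee^{\theta W_x}$ is affine in $x$. Maximize it over the vertices containing $B$. If $\mathbf Ee^{\theta W_x}\ge2e^\theta$, then $\Pr(S_x>1)\ge p$ by Lemma 3, and we return $x$.

*Analysis.* Suppose that nothing is returned, and fix a vertex $y$. Let $B$ consist of the items $i\in y$ with $q_{ik}\ge p_k$ for some $k$. The failure of Step 1 gives

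$$|B|\le\sum_k2(k+1)\le4m^2,\qquad \sum_{i\in y\setminus B}q_{ik}\le4m\,p_k.$$

The failure of Step 2 gives $\Pr(S_B>1)<p$ and $\mathbf Ee^{\theta W_y}\le2e^\theta$.

Let $I$ be the random set of items $i\in y\setminus B$ with $Y_i>\delta$. Such an item has *class* $k_i=\lfloor1/Y_i\rfloor\le m$, so that $1/(k_i+1)<Y_i\le1/k_i$. For $I'\subseteq I$, write $\chi(I')=\sum_{i\in I'}1/(k_i+1)$.

Fix numbers $n_k\le k+1$, and let $\chi=\sum_kn_k/(k+1)$. Sum, over all ways of choosing $n_k$ items of $y\setminus B$ for each class $k$, the probability that the chosen items have these classes. The result is at most

$$\prod_k(4m\,p_k)^{n_k}=O(p^{\chi}).\tag{12}$$

There are only constantly many such vectors $(n_k)$.

We use the van den Berg–Kesten–Reimer inequality (Reimer 2000). It states that, in a finite product probability space, the probability that two events are forced by the values on disjoint sets of coordinates is at most the product of their probabilities. We split the event $S_y>\gamma$ into three cases.

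*(i) $S_B>1$.* A minimal subset of $B$ with weight above 1 has weight at most 2. The other items then have total weight above $\gamma-2>1/4$. So this case has probability at most $p\Pr(S_y>1/4)$.

*(ii) $\chi(I)\ge1$.* Take a minimal $I'\subseteq I$ with $\chi(I')\ge1$. It has at most $k+1$ items of class $k$, so (12) gives $\Pr(\chi(I)\ge1)=O(p)$.

If $I'$ has an item of class at least 2, delete that item and apply Lemma 5. This shows that $I'$ has weight at most $h+1/2$. Otherwise $I'$ consists of two items and has weight at most $2<h+1/2$. In both cases the other items have total weight above $\gamma-h-1/2>1/4$. So this case has probability $O(p)\Pr(S_y>1/4)$.

*(iii) $S_B\le1$ and $\chi=\chi(I)<1$.* By Lemma 5, $I$ has weight at most $\chi+h-1$. Therefore

$$W_{y\setminus I}>\gamma-h+1-\chi.$$

Fix a possible value $I_0$ of $I$, together with its classes. The variable $W_{y\setminus I_0}$ is independent of the weights in $I_0$, and it is at most $W_y$. By Markov's inequality, it exceeds $\gamma-h+1-\chi$ with probability at most

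$$2e^{-\theta(\gamma-h-\chi)}=O\big(p^{(\gamma-h-\chi)/(1+\delta)}\big).$$

Now sum over $I_0$ and its classes, using (12). Since

$$\chi+\frac{\gamma-h-\chi}{1+\delta}\ge1+\eta,$$

this case has probability $O(p^{1+\eta})$. Adding the three cases gives (11). ∎

**Proposition 5.** *For each fixed $\gamma>\gamma^*$ there is a constant $\rho_\gamma>0$ such that a $(\gamma,\rho_\gamma)$-approximation for (1) can be found in polynomial time, for every nondecreasing $u\ge0$.*

*Proof.* Decreasing $\gamma$ if necessary, assume that it is rational. Choose a rational $\gamma_1\in(\gamma^*,\gamma)$, and let $C\ge1$ and $\eta$ be its constants from Lemma 6. Put $b=\gamma/\gamma_1$. For $j=0,\dots,\lceil\log_b\bar s\rceil$, define

$$t_j=b^j/\gamma,\qquad u_j=u(b^j),\qquad \Delta_j=u_j-u_{j-1},$$

where $u_j=u(0)$ for $j<0$. We give a $(1/C,\,O(1))$-test.

*The test.* First maximize $\sum_ix_i\mathbf E(u(\gamma Y_i)-v)^+$. Suppose that the maximum is at least $v$, and let $q$ be the probability that $u(\gamma Y_i)\le v$ for all $i$ in the maximizer $x$. By independence,

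$$\mathbf E\,u(\gamma S_x)\ge\mathbf E\max_{i\in x}u(\gamma Y_i)\ge(1-q)v+q\sum_{i\in x}\mathbf E(u(\gamma Y_i)-v)^+\ge v,$$

and we return $x$.

Next, for each $j$ with $u_j>v$, apply Lemma 6 with $\gamma_1$, $t=t_j$ and $p=v/u_j$. A vertex returned by that algorithm has $\mathbf E\,u(\gamma S_x)\ge u_j\,p/C=v/C$.

*Analysis.* Suppose that nothing is returned. Let $y$ be optimal, and let $Y_{\max}=\max_{i\in y}Y_i$. Since $\gamma_1t_j=b^{j-1}$ and $S_y$ is an integer,

$$u(S_y)\le u(0)+\sum_j\Delta_j\mathbf 1\{S_y>\gamma_1t_j\}.$$

The term $u(0)$ and the indices with $u_j\le v$ contribute at most $v$. The indices with $t_j<Y_{\max}$ contribute at most $u(\gamma Y_{\max})$, whose expectation is at most $2v$ because the first step failed. Applying (11) to the remaining terms, and writing $R=\mathrm{OPT}/v$, we get

$$R\le3+C\sum_{j:\,u_j>v}\frac{\Delta_j}{u_j}\Big[\Big(\frac v{u_j}\Big)^{\eta}+\Pr(S_y>t_j/4)\Big].\tag{13}$$

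Fix an integer $d$ with $b^d\ge4\gamma$. At most $d$ indices have $u_{j-d}\le v<u_j$, and they contribute at most $2d$ to the sum in (13). Partition the other indices into the groups

$$G_i=\{j:\ 2^iv<u_{j-d}\le2^{i+1}v\},\qquad i\ge0.$$

For $j\in G_i$ we have $t_j/4\ge b^{j-d}$. By Markov's inequality applied to $u(S_y)$, the bracket in (13) is therefore at most $2^{-i\eta}+\min\{1,2^{-i}R\}$.

Moreover, $\sum_{j\in G_i}\Delta_j/u_j\le d+1$. Indeed, the indices of $G_i$ with $u_j\le2^{i+1}v$ contribute at most 1 in total, and there are at most $d$ others, each contributing at most 1. Consequently

$$R\le3+2Cd+C(d+1)\sum_{i\ge0}\big(2^{-i\eta}+\min\{1,2^{-i}R\}\big)=O\big(1+\ln(1+R)\big).$$

Hence $R$ is bounded by a constant that depends only on $\gamma$. ∎

## 5. Implementation

**5.1. Precision.** Proposition 2 uses only rational arithmetic. The affine functions in Propositions 3 and 4 have coefficients formed from logarithms and exponentials of numbers of polynomial magnitude or length. They can therefore be approximated to polynomially many bits in polynomial time.

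The proofs leave room for this rounding. In Proposition 3 an error below $1/(16D)$, uniformly on $\{0,1\}^n$, is harmless, both in the functions and in the acceptance threshold. In Proposition 4 an error of $\epsilon/2$ is harmless.

In Lemma 6, round $p$ down to an integer power of $2^{-(m+1)!}$, which makes every $p_k$ rational. In Step 2, it suffices to accept only when $\mathbf Ee^{\theta W_x}\ge2e^\theta$ and to reject only when the maximum is at most $4e^\theta$. Both changes affect only $C$.

**5.2. Oracle calls.** To optimize over the vertices containing a set $B$, add a sufficiently large weight to each item of $B$ and check that the answer contains $B$. The law of $S_B$ is computed explicitly only for sets of constant size. None of the algorithms evaluates $\mathbf E\,u(S_x)$ or a tail probability of a whole vertex.

Proposition 2 uses one oracle call per level, and Proposition 3 uses $O(\log D\,\log(\bar s+1))$ calls in total. In Propositions 4 and 5 the degree of the polynomial running time depends on $\epsilon$ and on $\gamma$, respectively. We have not tested the algorithms computationally.

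## 6. Conclusions

For independent nonnegative weights, linear optimization over a 0-1 polytope suffices to maximize any nonnegative monotone utility up to constant factors. Unless P = NP, the scaling required for a constant ratio has threshold $\gamma^*=2.691\ldots$, and the best ratio under any scaling is $1/2$. For concave utilities that ratio is approached without scaling.

Some questions remain open. We do not settle the boundary case $\gamma=\gamma^*$, nor whether the ratio $1/2-\epsilon$ is attainable for every $\gamma>\gamma^*$. For value-at-risk at an exact confidence level, our ratios $1/7$ and $1/3-\epsilon$ fall short of the hardness bound $1/\gamma^*=0.371\ldots$.

## References

Atamtürk, A. and Gómez, A. (2017). Maximizing a class of utility functions over the vertices of a polytope. *Operations Research*, 65:433–445.

Bhalgat, A. and Khanna, S. (2014). A utility equivalence theorem for concave functions. In *Proceedings of IPCO*.

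Bruggmann, S. and Zenklusen, R. (2019). Submodular maximization through the lens of linear programming. *Mathematics of Operations Research*, 44:1221–1244.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40:1740–1766.

Chekuri, C., Rohwedder, L., Singer, N., Vondrák, J., and Zenklusen, R. (2026). Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.

Dobzinski, S. and Vondrák, J. (2012). From query complexity to computational complexity. In *Proceedings of STOC*.

Guruswami, V. and Sudan, M. (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45:1757–1767.

Hitczenko, P. and Montgomery-Smith, S. (2001). Measuring the magnitude of sums of independent random variables. *Annals of Probability*, 29:447–466.

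Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186.

Johnson, D. S. and Niemi, K. A. (1983). On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8:1–14.

Klass, M. J. (1981). A method of approximating expectations of functions of sums of independent random variables. *Annals of Probability*, 9:413–428.

Klass, M. J. and Nowicki, K. (2010). Uniformly accurate quantile bounds for sums of arbitrary independent random variables. *Journal of Theoretical Probability*, 23:1068–1091.

Kleinberg, J., Rabani, Y., and Tardos, É. (2000). Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30:191–217.

Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25:1502–1513.

Lee, C. C. and Lee, D. T. (1985). A simple on-line bin-packing algorithm. *Journal of the ACM*, 32:562–572.

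Li, J. and Deshpande, A. (2019). Maximizing expected utility for stochastic combinatorial optimization problems. *Mathematics of Operations Research*, 44:354–375.

Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. In *Proceedings of STOC*.

Liu, Y. (2026). A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.

Molinaro, M. (2019). Stochastic $\ell_p$ load balancing and moment problems via the $L$-function method. In *Proceedings of SODA*.

Reimer, D. (2000). Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 9:27–32.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12:1213–1216.
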